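# Minimax and Oracle Estimation of Fixed Effects in Panels with Replicated Cells and Unknown Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study the estimation of time-varying fixed effects when the number of units $J$ grows while the number of periods and the cell sizes stay bounded. Every unit-period cell has at least two observations. The errors are independent, identically distributed within a cell, and have bounded fourth moments, but are otherwise unrestricted. I find the smallest asymptotic mean squared error that any estimator can guarantee given the distribution of the data, and attain it by minimizing a risk estimate that may be biased upward. In many standard models the same estimator, without being told the model, matches the oracle that knows the error distributions and the empirical distribution of the effects. For bounded effects, two observations per cell suffice if the errors are normal with a common variance, and four suffice if they share any density. For a compact family whose mixtures are identified from $r$ draws, $2r+2$ observations suffice. This number cannot be lowered in general without losing the minimax guarantee. With bounded effects, four observations per cell and a common normal or logistic error, the regret is $O(J^{-1/2+\epsilon})$ for any chosen $\epsilon>0$.

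## 1 Introduction

Estimates of teacher, neighborhood and firm effects rest on few observations per unit, and are routinely shrunk before use. Two kinds of guarantee are standard. Kwon (2020) minimizes an unbiased risk estimate (URE) and needs no normality, but his estimator is optimal only among linear shrinkage rules. Nonparametric empirical Bayes methods match the best nonlinear rule, but take the likelihood as known. When cells are small, the central limit theorem does not supply that likelihood.

Kwon (2020) ends with several questions. One asks for which estimators the risk can be estimated precisely. Another asks when the nonparametric oracle can be reached. I address both in the underlying panel model,

$$Y_{ijt}=X_{ijt}'\beta+\theta_{jt}+\varepsilon_{ijt},\qquad i\le n_{jt},\quad j\le J,\quad t\le T. \tag{1}$$

The errors have mean zero, are independent, and are identically distributed within each cell $(j,t)$. Their distribution is unknown. It may differ across cells and may depend on $\theta_{jt}$ in any way. The number of periods is fixed, $2\le n_{jt}\le\bar n$, and $J\to\infty$.

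The first result is an efficiency bound over all estimators. Under bounded fourth moments, I find the best asymptotic risk that can be guaranteed given the distribution of the data, and construct an estimator that attains it (Theorem 4.1). If error variances are bounded away from zero, it does at least as well as the best linear shrinkage rule whose coefficients depend on cell sizes.

The main result is that this bound often equals the risk of the oracle that knows the likelihood and the distribution of the effects (Theorem 4.2). The table lists some cases. In each row the effects are bounded and the errors have finite fourth moments. The estimator is the same in every row and is not told which row, if any, applies.

| True model | Observations per cell that suffice |
|---|---|
| Normal errors with a common variance | 2 |
| Any common error density, time-invariant effects, $T\ge2$ | 2 |
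| Any common error density, arbitrary variation over time | 4 |
| Poisson outcomes | 4 |
| Any common density, cell-specific scales in a compact subset of $(0,\infty)$ | 6 |

More generally, $2r+2$ observations suffice for a family that is compact in total variation and whose mixtures are identified from $r$ draws. For estimators that attain the efficiency bound, this number is sharp (Theorem 4.3). With four observations per cell, bounded effects and a regular common error density, the regret is of order nearly $J^{-1/2}$ (Theorem 4.4).

The idea is as follows. To estimate the risk of a nonlinear rule one needs an identity like Stein's lemma, $\theta\,E[a(Y)]=E[b(Y)]$. For a general $a$, no such identity holds for all distributions. However, the amount by which it fails for a given unit has an unbiased estimate based on two observations. Its square therefore has an unbiased estimate based on four. If the square averages to zero across units, the identity holds for almost every unit. The data can thus verify the identity that a likelihood would otherwise have to supply.

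Unlike Kwon (2020), I do not need known variances, but I do need the individual observations and independence within cells. The results are asymptotic, and I make no claim that the estimator is fast to compute.

## 2 Nonparametric means model

Until Section 4.4, I set $\beta=0$ and $n_{jt}=n_t\ge2$. Write $n=\sum_tn_t$, and let $Y_j\in\mathbb R^n$ collect the observations on unit $j$.

The *type* of a unit is the list $F=(F_1,\dots,F_T)$ of its outcome distributions. Let $\mathcal F$ be the set of all types with finite second moments, with the topology of weak convergence. A unit of type $F$ has data $Y=(Y_{it})$ with law $P_F=\bigotimes_tF_t^{\otimes n_t}$, and effects $\theta_t(F)=\int y\,dF_t$. I write $E_F$ for expectation under $P_F$, and $\bar Y\in\mathbb R^T$ for the vector of cell means.

For a distribution $\Pi$ on $\mathcal F$, let $E_\Pi$ denote expectation when $F\sim\Pi$ and $Y\mid F\sim P_F$. The distribution of the data is $P_\Pi=\int P_F\,\Pi(dF)$.

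Unless stated otherwise, the types of the $J$ units are fixed, and may change with $J$. Their empirical distribution is $\Pi_J$, and $\kappa_J=E_{\Pi_J}\|Y\|^4$.

### 2.1 Risk criteria

The loss is $\ell(\theta,\widehat\theta)=J^{-1}\sum_j\|\widehat\theta_j-\theta_j\|^2$, and the risk is $R_J(\widehat\theta)=E\ell(\theta,\widehat\theta)$. When types are sampled at random, the expectation is also over the types.

For a rule $g:\mathbb R^n\to\mathbb R^T$, let $R(g,\Pi)=E_\Pi\|g(Y)-\theta(F)\|^2$. Applying $g$ to each unit gives risk $R(g,\Pi_J)$. The best rule is $m_\Pi(y)=E_\Pi[\theta\mid Y=y]$, and the *oracle risk* is

$$R^O(\Pi)=R(m_\Pi,\Pi)=E_\Pi\Big[\sum_tY_{1t}Y_{2t}\Big]-E_\Pi\|m_\Pi(Y)\|^2. \tag{2}$$

Thus $R^O(\Pi_J)$ is the analogue of the benchmark of Jiang and Zhang (2009). If types are i.i.d. from $\Pi$, no estimator has risk below $R^O(\Pi)$.

The data reveal $P_\Pi$ but in general not $\Pi$. This suggests the bound

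$$R^*(P)=\sup\{R^O(\Pi'):P_{\Pi'}=P\}. \tag{3}$$

## 3 Previous work

The URE approach goes back to Stein (1981). Xie et al. (2012) used it to tune heteroskedastic linear shrinkage, and Kwon (2020) extended it to time-varying effects and non-normal errors.

The nonparametric approach of Robbins (1956) requires a likelihood. For the normal likelihood, Jiang and Zhang (2009) obtain regret of order $1/J$ up to logarithms. Chen et al. (2026) study the effect of the normal approximation on such methods, and Koenker and Gu (2026) propose robust modifications.

The closest work uses replicates to avoid the likelihood. Johns (1957) and Krutchkoff (1967) regress a held-out observation on the remaining ones. Ignatiadis et al. (2023) average over the held-out observation. They prove that the nearest-neighbor version of their estimator, Aurora, attains the risk of the averaged Bayes rule based on $n-1$ observations. A gap to the oracle remains as $J\to\infty$, and they describe it as the cost of making no assumptions. I show that this cost can be avoided in the models listed above, with no loss in asymptotic risk elsewhere.

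Repeated measurements are known to identify latent structure under maintained assumptions, such as a common error distribution (Kotlarski, 1967) or injectivity (Hu and Schennach, 2008). Here uniqueness must also hold against alternatives that violate those assumptions. For finite mixtures, Vandermeulen and Scott (2019) prove uniqueness against alternatives with any number of components. They show that four draws suffice when the components are linearly independent, and that $2m-1$ draws need not suffice for $m$ general components. Case (b) of Theorem 4.2 and case (ii) of Theorem 4.3 build on these ideas.

The normal case uses the fact that the Gaussian is extremal among nonnegative positive definite functions, a consequence of Hardy's theorem (see Jaming et al., 2009). Criterion (3) is a Γ-minimax risk (Berger, 1985) over an identified set, as in Christensen et al. (2020).

## 4 The conservative risk estimator

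I first describe the reach of unbiased risk estimation. Call $g$ a *leave-one-out rule* if each component can be written as $g_t=\sum_{i\le n_t}u_{it}$, where $u_{it}$ does not depend on $y_{it}$. Affine functions of $\bar Y$ have this form, and so does the limit of Aurora. For such a rule,

$$g_t^2-2\sum_iy_{it}u_{it}+y_{1t}y_{2t} \tag{4}$$

is unbiased for $E_F(g_t-\theta_t)^2$ whenever the $u_{it}$ are square integrable.

**Proposition 4.1** (Unbiased risk estimates)**.** *Let $g$ be bounded and invariant under permutations within cells. Each $E_F(g_t-\theta_t)^2$ has an estimate that is unbiased for all $F\in\mathcal F$ if and only if $g$ is a leave-one-out rule.*

The proof is in Appendix A. The oracle is typically not a leave-one-out rule (Remark 4.1), so unbiasedness has to be given up. Call a pair of functions $(g,h)$ *conservative* if

$$E_F\|g(Y)-\theta(F)\|^2\le E_Fh(Y)\qquad\text{for every }F\in\mathcal F. \tag{5}$$

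The conservative risk estimate is $\mathbf{CRE}(h)=J^{-1}\sum_jh(Y_j)$. I minimize it over the rule and its risk estimate jointly.

For a trigonometric polynomial $p(y)=\sum_\omega p_\omega e^{\mathrm i\omega'y}$, let $\|p\|_{\mathcal A}=\sum_\omega(1+\|\omega\|)|p_\omega|$. This norm is submultiplicative. Fix $\gamma\in(0,1/2)$ and define the frequency grid

$$\Omega_J=\big(2^{-\lceil\log_2J\rceil}\mathbb Z\cap[-J,J]\big)^n.$$

Let $\mathcal V_J$ be the set of conservative pairs with $h(y)=h_0(y)+c\|y\|^2$, where $g_1,\dots,g_T,h_0$ are real trigonometric polynomials with frequencies in $\Omega_J$ and

$$\max_t\|g_t\|_{\mathcal A}^2\le J^\gamma,\qquad\|h_0\|_{\mathcal A}+|c|\le J^\gamma.$$

The set $\mathcal V_J$ is finite-dimensional, compact and convex. It contains $(0,\|y\|^2)$ and increases with $J$. Define

$$(\widehat g,\widehat h)=\arg\min_{(g,h)\in\mathcal V_J}\mathbf{CRE}(h),\qquad\widehat\theta_j^{\mathrm{CRE}}=\widehat g(Y_j).$$

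Ties are broken by the smallest Euclidean norm of the coefficients.

**Lemma 4.1** (Oracle inequality)**.** *There is a constant $C$, depending only on $n$, such that*

$$R_J(\widehat\theta^{\mathrm{CRE}})\le\min_{(g,h)\in\mathcal V_J}E_{\Pi_J}h+C(1+\kappa_J)^{1/2}J^{\gamma-1/2}\sqrt{\log2J}.$$

*Proof.* Put $\theta_{j0}=1$ and define

$$\Delta_1=\max_{0\le t\le T}\ \max_{\omega\in\Omega_J+\Omega_J}\frac{\big|J^{-1}\sum_j\theta_{jt}(e^{\mathrm i\omega'Y_j}-Ee^{\mathrm i\omega'Y_j})\big|}{1+\|\omega\|},\qquad\Delta_2=\Big|\frac1J\sum_j(\|Y_j\|^2-E\|Y_j\|^2)\Big|.$$

The maximum is over polynomially many terms in $J$. Hoeffding's inequality and a union bound for $\Delta_1$, and a variance bound for $\Delta_2$, give

$$E(\Delta_1+\Delta_2)\le C(1+\kappa_J)^{1/2}\sqrt{\log(2J)/J}.$$

Let $\Delta=3TJ^\gamma(\Delta_1+\Delta_2)$. Expanding the square shows that, uniformly on $\mathcal V_J$, the loss of $g$ is within $\Delta$ of $R(g,\Pi_J)$. Likewise $\mathbf{CRE}(h)$ is within $\Delta$ of $E_{\Pi_J}h$. For any $(g,h)\in\mathcal V_J$, it follows from (5) that

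$$\ell(\theta,\widehat\theta^{\mathrm{CRE}})\le\int\widehat h\,dP_{\Pi_J}+\Delta\le\mathbf{CRE}(\widehat h)+2\Delta\le\mathbf{CRE}(h)+2\Delta\le E_{\Pi_J}h+3\Delta.$$

Taking expectations completes the proof. □

**Theorem 4.1** (Efficiency bound)**.** *Suppose $E_\Pi\|Y\|^4<\infty$, and let $P=P_\Pi$.*

*(i) If $\Pi_J\to\Pi$ weakly and $\sup_J\kappa_J<\infty$, then $\limsup_JR_J(\widehat\theta^{\mathrm{CRE}})\le R^*(P)$. The same holds if the types are i.i.d. from any $\Pi'$ with $P_{\Pi'}=P$.*

*(ii) There is a $\Pi^*$ with $P_{\Pi^*}=P$ such that, if the types are i.i.d. from $\Pi^*$, every estimator $\widetilde\theta$ satisfies*

$$R_J(\widetilde\theta)=R^*(P)+\frac1J\sum_jE\|\widetilde\theta_j-m_{\Pi^*}(Y_j)\|^2. \tag{6}$$

The proof is in Appendix A. The last term in (6) depends only on the distribution of the data. Hence, under i.i.d. sampling of types, every estimator that attains the bound is asymptotically equivalent to $\widehat\theta^{\mathrm{CRE}}$.

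**Corollary 4.1.** *(i) Under the moment condition of Theorem 4.1, $R^*(P_\Pi)\le R(g,\Pi)$ for every leave-one-out rule with $u_{it}\in L^2(P_\Pi)$.*

*(ii) Fix $K<\infty$. Uniformly over types with $E_F\|Y\|^4\le K$ and error variances at least $1/K$,*

$$R_J(\widehat\theta^{\mathrm{CRE}})\le E\min_{\mu\in\mathbb R^T,\,H\in\mathbb R^{T\times T}}\frac1J\sum_j\|\mu+H\bar Y_j-\theta_j\|^2+o(1).$$

*Proof.* By (4), $R(g,\Pi)=R(g,\Pi^*)\ge R^O(\Pi^*)=R^*(P_\Pi)$. This gives (i).

For (ii), the permitted types form a weakly compact set on which first and second moments are continuous. It therefore suffices to consider subsequences with $\Pi_J\to\Pi$. The sample second moments of $(1,\bar Y_j,\theta_j)$ then converge in probability, and the limiting variance of $\bar Y$ is nonsingular. The minimum converges in probability to the smallest risk of an affine rule under $\Pi$, which is at least $R^*(P_\Pi)$ by (i). Now apply Fatou's lemma and Theorem 4.1. □

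### 4.1 Attaining the oracle

Call a Borel set $\mathcal G_t$ of distributions on $\mathbb R$ *$r$-identifiable* if no nonzero finite signed measure $\nu$ on $\mathcal G_t$ satisfies $\int G^{\otimes r}\nu(dG)=0$. Equivalently, someone who knew $\mathcal G_t$ could identify a mixing distribution on it from $r$ draws per unit.

The following assumption concerns a Borel set of types $\mathcal G\subset\mathcal F\cap\prod_t\mathcal G_t$. The estimator does not use $\mathcal G$ or $r$.

**Assumption 4.1** (Replication)**.** *For each $t$, at least one of the following holds.*

*(a) $\mathcal G_t$ consists of normal distributions with a common variance $\sigma_t^2>0$.*

*(b) For some $r\ge1$, $\mathcal G_t$ is $r$-identifiable and $n_t\ge2r+2$.*

*(c) For some $r\ge1$, every $\mathcal G_s$ is $r$-identifiable and every $n_s\ge2r$. On $\mathcal G$, $\theta_t$ is a measurable function of $(\theta_s)_{s\ne t}$.*

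The last condition in (c) holds if the effects lie in a linear subspace of $\mathbb R^T$ that contains no coordinate vector. Examples are time-invariant effects with $T\ge2$, unit-specific linear trends with $T\ge3$, and interactive effects with fewer than $T$ factors in general position.

**Theorem 4.2** (The bound equals the oracle risk)**.** *Suppose Assumption 4.1 holds, $\Pi(\mathcal G)=1$ and $E_\Pi\|Y\|^4<\infty$. Then $m_{\Pi'}=m_\Pi$ almost surely for every distribution $\Pi'$ on $\mathcal F$ with $P_{\Pi'}=P_\Pi$. In particular,*

$$R^*(P_\Pi)=R^O(\Pi).$$

The proof is in Appendix B. The point is that $\Pi'$ need not be supported on $\mathcal G$. By Theorem 4.1, $\widehat\theta^{\mathrm{CRE}}$ attains the full Bayes risk when types are i.i.d. from such a $\Pi$. For fixed effects there is a uniform statement.

**Corollary 4.2.** *Suppose Assumption 4.1 holds, $\mathcal G$ is compact in total variation, and $\sup_{F\in\mathcal G}E_F\|Y\|^4<\infty$. Then, uniformly over all choices of the $J$ types from $\mathcal G$,*

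$$R_J(\widehat\theta^{\mathrm{CRE}})\le R^O(\Pi_J)+o(1).$$

*Proof.* By compactness, the weak and total variation topologies agree on $\mathcal G$, and it suffices to consider subsequences with $\Pi_J\to\Pi$ on $\mathcal G$. Theorems 4.1 and 4.2 give $\limsup_JR_J(\widehat\theta^{\mathrm{CRE}})\le R^O(\Pi)$.

The effects are continuous on $\mathcal G$ and bounded by some $B$, so all oracle rules are bounded by $B$. Over rules with this bound, the maps $F\mapsto E_F\|g-\theta(F)\|^2$ are uniformly bounded and equicontinuous. Hence $R(g,\Pi_J)\to R(g,\Pi)$ uniformly in such $g$, and $R^O(\Pi_J)\to R^O(\Pi)$. □

**Proposition 4.2** (Examples)**.** *Let $f$ be any density with mean zero and finite fourth moment, and let $B\ge1$. The following families are compact in total variation and have bounded fourth moments.*

*(i) The family $\{f(\cdot-\theta):|\theta|\le B\}$, which is 1-identifiable.*

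*(ii) The family $\{\sigma^{-1}f((\cdot-\theta)/\sigma):|\theta|\le B,\ 1/B\le\sigma\le B\}$, which is 2-identifiable.*

*(iii) The Poisson distributions with means in $[0,B]$, which are 1-identifiable.*

The proof is in Appendix B. Together with Corollary 4.2, this gives the table in the introduction. The density or variance may differ from period to period.

*Remark* 4.1. The gain over leave-one-out rules can be strict. Suppose the errors are normal as in (a) in every period, and $\theta_t$ is bounded and not degenerate under $\Pi$. Then the best leave-one-out risk exceeds $R^O(\Pi)$.

Otherwise $m_{\Pi,t}$ would be a Lebesgue-almost-everywhere limit of leave-one-out rules. Its mixed difference in all $n_t$ observations of cell $t$ would vanish almost everywhere, and so everywhere by continuity. Since $m_{\Pi,t}$ is a smooth function of the cell means, it would be a polynomial in $\bar y_t$. But it is bounded and strictly increasing in $\bar y_t$.

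### 4.2 How many observations are needed

**Theorem 4.3** (Sharpness)**.** *Let $T=1$. Then $R^*(P_\Pi)>R^O(\Pi)$ in each of the following cases.*

*(i) $n=3$, and $\theta=\pm a$ with equal probabilities, where $a>0$. The errors have a positive symmetric density $f$ with finite fourth moment, and $f(y-a)/f(y+a)$ is bounded.*

*(ii) $n=2r+1$ for any $r\ge1$, and $\Pi$ is a suitable distribution on an $r$-identifiable family of $r+1$ Bernoulli distributions.*

*In either case, suppose an estimator attains $R^*(P_\Pi)$ under i.i.d. sampling from every $\Pi'$ with $P_{\Pi'}=P_\Pi$. Then its limiting risk under i.i.d. sampling from $\Pi$ exceeds $R^O(\Pi)$.*

The proof is in Appendix C. Case (i) covers logistic and Laplace errors. For these errors three observations can fail, although two suffice for normal errors.

### 4.3 Rate of convergence

**Assumption 4.2** (Regular errors)**.** *For each $t$, $n_t\ge4$, and the errors in period $t$ have a common positive density $f_t$ such that*

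*(i) $f_t$ has mean zero and finite moments of all orders,*

*(ii) $\log f_t$ is smooth, and each of its derivatives grows at most polynomially, and*

*(iii) either $f_t$ is normal, or its characteristic function $\psi$ satisfies $|\psi(u)\psi(v)|\le K(1+|u|+|v|)^K|\psi(u+v)|$ for some $K$ and all $u,v$.*

The standard logistic density qualifies, because its characteristic function is of exact order $(1+|u|)e^{-\pi|u|}$. So do its rescalings.

**Theorem 4.4** (Regret)**.** *Suppose Assumption 4.2 holds, and fix $B<\infty$. There is a constant $C$ such that, for all $J$ and all effects with $|\theta_{jt}|\le B$,*

$$R_J(\widehat\theta^{\mathrm{CRE}})\le R^O(\Pi_J)+CJ^{\gamma-1/2}\sqrt{\log2J}.$$

The proof is in Appendix D. The constant depends on $n$, $B$, $\gamma$ and the densities. The exponent $\gamma>0$ can be chosen as small as desired. I do not claim that this rate is optimal.

### 4.4 Unequal cell sizes and covariates

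Let $2\le n_{jt}\le\bar n$. Divide the units into strata by the vector $(n_{j1},\dots,n_{jT})$, and apply the estimator within each stratum. The oracle and the affine benchmark are also computed within strata, so they exploit any dependence between effects and cell sizes. Impose the conditions on $n_t$ in every stratum.

Corollaries 4.1(ii) and 4.2 bound the regret in a stratum of size $J_s$ by $\rho(J_s)$, where $\rho$ is bounded and tends to zero. The number of strata is bounded, so $\sum_s(J_s/J)\rho(J_s)\to0$. Both corollaries therefore hold for the whole panel. The same sum preserves the rate in Theorem 4.4.

The rules $\mu+\Lambda(\Lambda+M_j)^{-1}(\bar Y_j-\mu)$ of Kwon (2020) are affine within strata whenever $M_j$ is determined by the cell sizes. In that case Corollary 4.1(ii) covers his oracle for this class.

Now suppose that $\beta$ is unknown, the regressors are fixed and bounded, and $E\|\widehat\beta-\beta\|^2=O(1/J)$. With bounded error variances, the within estimator has this property if the smallest eigenvalue of the within Gram matrix is at least a constant times $J$. Apply the procedure to the residuals $Y_{ijt}-X_{ijt}'\widehat\beta$.

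In the proof of Lemma 4.1, the functions $e^{\mathrm i\omega'y}/(1+\|\omega\|)$ are 1-Lipschitz. Using residuals therefore increases $\Delta_1+\Delta_2$ by at most

$$C\|\widehat\beta-\beta\|\Big(1+\frac1J\sum_j(\|\theta_j\|+\|Y_j\|)\Big)+C\|\widehat\beta-\beta\|^2,$$

where $Y_j$ is net of the true regression term. By Cauchy–Schwarz, the expectation is $O((1+\kappa_J)^{1/2}J^{-1/2})$. Lemma 4.1 thus holds with a larger constant, and so do all the risk bounds derived from it.

## Appendix A Proofs of Proposition 4.1 and Theorem 4.1

**Proposition 4.1.** Consider the condition

$$\sum_{S\subset\{1,\dots,n_t\}}(-1)^{|S|}g_t(y^S)=0\quad\text{for all }y, \tag{7}$$

where $y^S$ is $y$ with $y_{it}$ set to zero for $i\in S$. Every leave-one-out rule satisfies (7). Conversely, solving (7) for $g_t(y)$ gives a leave-one-out representation with bounded terms. Then (4) is an unbiased estimate.

It remains to derive (7) from the existence of an unbiased estimate. In that case $\theta_t(F)E_Fg_t=E_Fk$ for some function $k$ and all $F$. Take every $F_s$ finitely supported, and let $\nu$ be a signed measure of mass zero on the support of $F_t$. Replace $F_t$ by $F_t+x\nu$ for small $x$. The right-hand side is a polynomial in $x$ of degree at most $n_t$. On the left, the coefficient of $x^{n_t+1}$ is

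$$\Big(\int y\,d\nu\Big)\int g_t\,d\Big(\nu^{\otimes n_t}\otimes\bigotimes_{s\ne t}F_s^{\otimes n_s}\Big).$$

The second factor therefore vanishes whenever the first does not, and hence for all $\nu$ by continuity. Since $g_t$ is symmetric within cells, we may polarize in each cell. This replaces $\nu^{\otimes n_t}$ by $\bigotimes_i(\delta_{y_{it}}-\delta_0)$ and the other factors by point masses, which gives (7). □

**Theorem 4.1.** Let

$$v=\inf\Big\{E_Ph:(g,h)\in\bigcup_J\mathcal V_J\Big\}.$$

The main step is to show that $v=R^*(P)$ and that the supremum in (3) is attained. If $P_{\Pi'}=P$ and $(g,h)$ is conservative, then $R^O(\Pi')\le R(g,\Pi')\le E_Ph$. Thus $R^*(P)\le v$.

For the reverse inequality, let $\mathcal W$ be the convex set of all pairs $(g,h)$, conservative or not, with $h=h_0+c\|y\|^2$ and $c\ge2$. Here $g_t$ and $h_0$ range over real trigonometric polynomials with dyadic frequencies. Define

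$$L_{g,h}(F)=E_F\|g-\theta(F)\|^2-E_Fh+E_Ph.$$

Set $L_{g,h}=-\infty$ on lists of distributions with an infinite second moment. Since $\|g-\theta\|^2\le3\|g\|^2+\frac32\|\theta\|^2$ and $\|\theta(F)\|^2\le E_F\|Y\|^2$,

$$L_{g,h}(F)\le C_{g,h}-\tfrac12E_F\|Y\|^2. \tag{8}$$

The function $L_{g,h}$ is upper semicontinuous. Indeed, along a weakly convergent sequence on which it is bounded below, (8) bounds the second moments. The means then converge, as do expectations of bounded continuous functions, and the second moment is lower semicontinuous.

For $\epsilon>0$, consider the set

$$\mathcal K(g,h,\epsilon)=\Big\{\Pi':\int L_{g,h}\,d\Pi'\ge v-\epsilon\Big\}.$$

It is weakly closed by upper semicontinuity. It is tight by (8) and Markov's inequality, because each set $\{F:E_F\|Y\|^2\le K\}$ is compact. Hence it is compact.

These sets have the finite intersection property. To see this, first note that

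$$\sup_FL_{g,h}(F)\ge v\quad\text{for all }(g,h)\in\mathcal W. \tag{9}$$

Indeed, adding the constant $\sup_FL_{g,h}-E_Ph$ to $h$ gives a conservative pair. This pair lies in some $\mathcal V_J$, and its second component has $P$-mean $\sup_FL_{g,h}$.

Now take finitely many pairs in $\mathcal W$, with functions $L_1,\dots,L_d$. The map $(g,h)\mapsto L_{g,h}(F)$ is convex. So (9) gives $\sup_F\sum_l\lambda_lL_l(F)\ge v$ for every probability vector $\lambda$. By the separating hyperplane theorem, the convex hull of $\{(L_l(F))_{l\le d}:F\in\mathcal F\}$ meets $[v-\epsilon,\infty)^d$. A finitely supported $\Pi'$ therefore lies in all $d$ sets.

By compactness there is a $\Pi^*$ with $\int L_{g,h}\,d\Pi^*\ge v$ for all $(g,h)\in\mathcal W$. By (8), $E_{\Pi^*}\|Y\|^2<\infty$. Since $h_0$ may be multiplied by any real number, $E_{\Pi^*}h_0=E_Ph_0$ for all $h_0$. The two characteristic functions agree on a dense set, so $P_{\Pi^*}=P$.

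The inequality now reads $R(g,\Pi^*)\ge v$ for all trigonometric $g$ with dyadic frequencies. These are dense in $L^2(P)$ by uniqueness of Fourier transforms. Thus $R^O(\Pi^*)\ge v$, and

$$v=R^O(\Pi^*)=R^*(P).$$

For (i), fix a pair in $\bigcup_J\mathcal V_J$. Weak convergence and the fourth moment bound give $E_{\Pi_J}h\to E_Ph$. Lemma 4.1 yields $\limsup_JR_J(\widehat\theta^{\mathrm{CRE}})\le E_Ph$, and we take the infimum over pairs. With i.i.d. types, average Lemma 4.1 over the types, using Jensen's inequality for the term in $\kappa_J$.

For (ii), units are independent under $\Pi^*$. The conditional mean of $\theta_j$ given all the data is therefore $m_{\Pi^*}(Y_j)$, and (6) is the usual orthogonal decomposition. □

## Appendix B Proofs of Theorem 4.2 and Proposition 4.2

**Theorem 4.2.** Write $P=P_\Pi$ and fix $t$. Set $r=1$ in case (a). Let $a$ be a smooth, compactly supported function of the first $r$ observations in cell $t$. I show that there are bounded functions $b_k$ of the same observations such that

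$$D_k(F):=\theta_t(F)E_Fa-E_Fb_k\to0\quad\text{in }L^2(\Pi'),\text{ whenever }P_{\Pi'}=P. \tag{10}$$

This suffices. For any bounded function $c$ of the other $n-r$ observations, conditional independence and (10) give

$$E_{\Pi'}[\theta_t\,a\,c]=\lim_kE_P[b_k\,c].$$

The limit does not depend on $\Pi'$. The products $ac$ determine finite signed measures on $\mathbb R^n$, so $m_{\Pi',t}=m_{\Pi,t}$ almost surely. Equality of the risks then follows from (2).

Cases (b) and (c) use two facts.

*Transfer.* Suppose $d\in L^2(P)$ involves at most half the observations in each cell. Let $d'$ be the same function of a disjoint set of observations from the same cells. Then

$$\int(E_Fd)^2\,\Pi'(dF)=E_P[dd'].$$

The left-hand side is therefore the same for all $\Pi'$ with $P_{\Pi'}=P$.

*Density.* If $\mathcal G_t$ is $r$-identifiable, the functions $F\mapsto E_Fb$, with $b$ a bounded function of $r$ observations in cell $t$, are dense among the $\Pi$-square-integrable functions of $F_t$. Indeed, a function $w$ orthogonal to all of them satisfies $\int w(F_t)F_t^{\otimes r}\,d\Pi=0$, and so $w=0$.

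The same holds for functions of several $F_s$ jointly, using $r$ observations from each of those cells (cf. Teicher, 1967). To see this, suppose $\int w\prod_sE_Fb_s\,d\Pi=0$ for all bounded $b_s$. Identifiability lets us replace the factors $E_Fb_s$, one at a time, by indicators of arbitrary Borel sets of $F_s$. Hence $w=0$.

*Case (b).* By density, choose $b_k$ with $D_k\to0$ in $L^2(\Pi)$. We have $D_k(F)=E_F[Y_{r+1,t}\,a-b_k]$, which involves $r+1\le n_t/2$ observations. Transfer gives (10).

*Case (c).* Choose $b_k$ as in case (b). By density, there are also bounded functions $c_k$ of $r$ observations from each other cell such that $U_k(F)=\theta_t(F)-E_Fc_k\to0$ in $L^2(\Pi)$. Then $V_k=D_k-U_kE_Fa\to0$ in $L^2(\Pi)$ as well. Moreover,

$$U_k(F)=E_F[Y_{1t}-c_k],\qquad V_k(F)=E_F[c_k\,a-b_k].$$

Each involves at most $r$ observations per cell. By transfer, both tend to zero in $L^2(\Pi')$. So does $D_k=V_k+U_kE_Fa$.

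*Case (a).* I use two classical theorems.

- Hardy (1933): if $|q(x)|\le Ce^{-x^2/(2s^2)}$ almost everywhere and $|\int e^{\mathrm iux}q(x)\,dx|\le Ce^{-s^2u^2/2}$ for all $u$, then $q$ is a multiple of $e^{-x^2/(2s^2)}$.
- Cramér (1936): if the sum of two independent random variables is normal, then each is normal.

Write $\sigma=\sigma_t$, and let $\phi_F$ be the characteristic function of $F_t$. Under $P$, $Y_{1t}-Y_{2t}\sim N(0,2\sigma^2)$. For a Borel set $S$ of types, consider the measure

$$\int_SP_F(Y_{1t}-Y_{2t}\in\cdot\,)\,\Pi'(dF).$$

It is bounded above by $N(0,2\sigma^2)$. Its Fourier transform is $\int_S|\phi_F(u)|^2\,d\Pi'$. The integrand is nonnegative, so this transform lies between $0$ and $e^{-\sigma^2u^2}$. Hardy's theorem gives

$$\int_S|\phi_F(u)|^2\,d\Pi'=\Pi'(S)e^{-\sigma^2u^2}.$$

Since $S$ is arbitrary, $\Pi'$-almost surely $|\phi_F(u)|^2=e^{-\sigma^2u^2}$ for all rational $u$, and hence for all $u$. By Cramér's theorem, $F_t=N(\theta_t,\sigma^2)$ almost surely under $\Pi'$. Integration by parts now gives $D_k=0$ with $b_k(y)=ya(y)-\sigma^2\,da(y)/dy$. □

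**Proposition 4.2.** Each family is the image of a compact parameter set under a one-to-one map that is continuous in total variation. The moment bounds are immediate. Let $\nu$ be a signed measure on the parameters whose mixture vanishes. Parts (i) and (iii) are classical (cf. Teicher, 1961), and I include the short arguments.

For (i), the characteristic function $\psi$ of $f$ is nonzero near the origin. The Fourier transform of $\nu$ therefore vanishes there. It is entire because $\nu$ has compact support, so $\nu=0$. This argument applies to shifts of any distribution.

For (iii), $\int e^{-\theta}\theta^k\,d\nu=0$ for all $k$, so $\nu=0$ by polynomial approximation.

For (ii), the joint characteristic function of two draws gives

$$\int e^{\mathrm iu\theta}\psi(\sigma(u+v))\psi(-\sigma v)\,\nu(d\theta,d\sigma)=0\quad\text{for all }u,v.$$

Let $\nu_k$ be the $\sigma$-marginal of $\theta^k\nu$. If $\nu\ne0$, there is a smallest $k$ with $\nu_k\ne0$. Expand $e^{\mathrm iu\theta}$, divide by $u^k$, and let $u\to0$. This gives $\int|\psi(\sigma v)|^2\,\nu_k(d\sigma)=0$ for all $v$.

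Thus the $\nu_k$-mixture of the laws of $\sigma(\varepsilon_1-\varepsilon_2)$ vanishes, where $\varepsilon_1,\varepsilon_2$ are independent draws from $f$. So does the mixture of the laws of $\log\sigma+\log|\varepsilon_1-\varepsilon_2|$. The argument for (i) gives $\nu_k=0$, a contradiction. □

## Appendix C Proof of Theorem 4.3

*Case (i).* Let $f_\pm(y)=f(y\mp a)$, $\bar f=(f_++f_-)/2$ and $s=(f_+-f_-)/(f_++f_-)$. Symmetry and the bounded likelihood ratio give $\sup|s|<1$. Hence $(1+ws)\bar f$ is a density, with mean $aw$, for all $w$ in a neighborhood of $[-1,1]$.

For $\lambda\ge1$ close to one, let $\Pi_\lambda$ put mass $1/(2\lambda)$ on each of $w=\pm\sqrt\lambda$ and the rest on $w=0$. Then $\Pi_1=\Pi$, and the first four moments of $w$ are $0,1,0,\lambda$.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $s(Y_1),s(Y_2),s(Y_3)$. Let $\bar E$ denote expectation under $\bar f^{\otimes3}$. The data have density $1+e_2$ relative to $\bar f^{\otimes3}$, whatever the value of $\lambda$. The posterior mean is $a(e_1+\lambda e_3)/(1+e_2)$, so

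$$R^O(\Pi_\lambda)=a^2-a^2\,\bar E\frac{(e_1+\lambda e_3)^2}{1+e_2}.$$

Put $z_i=\operatorname{artanh}s(Y_i)$. By the addition formula for $\tanh$, the derivative at $\lambda=1$ is

$$-2a^2\,\bar E[e_3\tanh(z_1+z_2+z_3)].$$

Under $\bar E$ the $z_i$ are independent and symmetric. Condition on $x_i=|z_i|$, and write $x=x_1+x_2+x_3$ and $v_i=x-2x_i$. Averaging $e_3\tanh(z_1+z_2+z_3)$ over the eight sign patterns gives

$$\frac14\Big(\prod_i\tanh x_i\Big)\Big(\tanh x-\sum_i\tanh v_i\Big)=-\frac14\Big(\prod_i\tanh x_i\Big)\frac{\prod_i\sinh2x_i}{\cosh x\prod_i\cosh v_i}.$$

This is nonpositive, and it is negative with positive probability. The derivative is therefore positive, and $R^*(P_\Pi)>R^O(\Pi)$.

*Case (ii).* Let $\Pi$ put positive weights $p_0,\dots,p_r$ on distinct success probabilities $w_0,\dots,w_r\in(0,1)$. This family is $r$-identifiable because the Vandermonde matrix is nonsingular.

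The map $(p,w)\mapsto(\sum_lp_lw_l^k)_{k=0}^n$ has a nonsingular Jacobian, since a polynomial of degree at most $n=2r+1$ with $r+1$ double roots is zero. By the inverse function theorem, we can add a small atom at $0$ and adjust $(p,w)$ so that the moments of order up to $n$ are unchanged. Call the result $\Pi'$. Then $P_{\Pi'}=P_\Pi$, and the moment of order $n+1$ increases by

$$\delta=\int\prod_l(w-w_l)^2\,d\Pi'>0.$$

Let $m(k)$ be the posterior mean under $\Pi$ after $k$ successes. Along the path $(1-\lambda)\Pi+\lambda\Pi'$, the integral of $w^{k+1}(1-w)^{n-k}$ changes by $\lambda\delta(-1)^{n-k}$. By (2), the derivative of the oracle risk at $\lambda=0$ is

$$-2\delta\sum_{k=0}^n\binom nk(-1)^{n-k}m(k). \tag{11}$$

It remains to choose $\Pi$ so that the sum is negative. Start with atoms at $\eta$ and $1-\eta$, with odds $(\eta/(1-\eta))^{n-3}$ in favor of the latter. As $\eta\to0$, $m(k)\to1\{k\ge n-1\}$, so the sum tends to $1-n<0$. Fix a small $\eta$, and add $r-1$ further atoms with weights small enough to preserve the sign. Then (11) is positive.

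*The last claim.* By (6), an estimator that attains the bound under $\Pi^*$ is asymptotically equivalent to $m_{\Pi^*}$ in mean square. This remains true under $\Pi$, because the data have the same distribution. Its risk under $\Pi$ therefore tends to

$$R^O(\Pi)+E_\Pi\|m_{\Pi^*}(Y)-m_\Pi(Y)\|^2.$$

Since $R^O(\Pi^*)>R^O(\Pi)$, (2) shows that the two rules differ. The last term is thus positive. □

## Appendix D Proof of Theorem 4.4

By Lemma 4.1, it suffices to find, for large $J$, a pair $(g,h)\in\mathcal V_J$ with

$$E_{\Pi_J}h\le R^O(\Pi_J)+J^{\gamma-1}. \tag{12}$$

The remaining values of $J$ are covered by the pair $(0,\|y\|^2)$ and a larger constant.

Let $\epsilon\in(0,1)$, to be chosen at the end. Define the integer $k$ by $2^k\le J^\epsilon<2^{k+1}$, and put $A=\pi2^k$ and $\mathbb L=2^{-k}\mathbb Z$. Constants $C$ may change from line to line, but do not depend on $\epsilon$, $J$ or the effects. All statements hold for $J$ above a threshold that does not depend on the effects. Call a type *regular* if each $F_t$ has density $f_t(\cdot-\theta_t)$ with $|\theta_t|\le B$.

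**Step 1: replacing two observations by one.** Fix $t$, and let $\phi_F$ be the characteristic function of $F_t$. I claim that for $u,v\in\mathbb L$ there is a complex trigonometric polynomial $p_{u,v}$, with frequencies in $\mathbb L$, such that

$$\|p_{u,v}\|_{\mathcal A}\le A(1+|u|+|v|)^C\quad\text{and}\quad|D_{u,v}(F)|\le1/J\text{ for regular }F. \tag{13}$$

Here

$$D_{u,v}(F)=\phi_F(u)\phi_F(v)-\int p_{u,v}\,dF_t.$$

Put $\xi=u+v$. For regular $F$, $\phi_F(u)\phi_F(v)=\psi(u)\psi(v)e^{\mathrm i\xi\theta_t}$. Under the second alternative in Assumption 4.2(iii), take $p_{u,v}(y)=\psi(u)\psi(v)e^{\mathrm i\xi y}/\psi(\xi)$, or zero if $\psi(\xi)=0$. Then $D_{u,v}=0$ for regular $F$.

Now suppose $f_t$ is $N(0,\sigma^2)$, so that $\psi(u)\psi(v)\le e^{-\sigma^2\xi^2/4}$. By conjugation we may assume $\xi\ge0$. Let $d=\lceil\eta\log J\rceil$ for a small $\eta>0$, and let $\delta\in\mathbb L$ be a power of two in $[d^{-1/2}/2,d^{-1/2}]$. Write $\xi=\xi_0+l\delta$, with $0\le\xi_0<\delta$ and $l$ an integer, and set

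$$q(\theta)=\psi(u)\psi(v)\,e^{\mathrm i\xi_0\theta}\sum_{s<d}\binom ls(e^{\mathrm i\delta\theta}-1)^s.$$

Taylor's theorem for $z^l$ on the unit disc shows that, for $|\theta|\le B$,

$$|q(\theta)-\psi(u)\psi(v)e^{\mathrm i\xi\theta}|\le e^{-\sigma^2\xi^2/4}\frac{(\xi B)^d}{d!}\le\Big(\frac C{\sqrt d}\Big)^d\le\frac1J.$$

The frequencies of $q$ lie in $\mathbb L\cap[0,\sqrt d]$. The absolute values of its coefficients sum to at most

$$e^{-\sigma^2\xi^2/4+2l}\le e^{-\sigma^2\xi^2/4+4\xi\sqrt d}\le e^{16d/\sigma^2}.$$

Obtain $p_{u,v}$ from $q$ by replacing each $e^{\mathrm i\omega\theta}$ with its unbiased estimate $e^{\mathrm i\omega y+\sigma^2\omega^2/2}$. Then $\|p_{u,v}\|_{\mathcal A}\le e^{Cd}\le A$ if $\eta$ is small relative to $\epsilon$. This proves (13).

**Step 2: periodic approximations.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. Let $\widetilde g_t$, $\tau$ and $\zeta$ be the $2A$-periodic extensions, from $[-A,A]^n$ or $[-A,A]$, of

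$$m_{\Pi_J,t}(y)\prod_{i,s}\chi(y_{is}/A),\qquad y\,\chi(y/A),\qquad y^2\chi(2y/A),$$

respectively. Then $|\widetilde g_t|\le B$ and $|\tau|\le A$. Also

$$|y-\tau(y)|\le3|y|\,1\{|y|>A/2\},\qquad\tfrac89y^2\,1\{|y|>A/2\}\le y^2-\zeta(y)\le y^2\,1\{|y|>A/4\}. \tag{14}$$

Every derivative of $m_{\Pi_J,t}$ is a polynomial in posterior means of products of $\theta_t$ and derivatives of the log-likelihood. By Assumption 4.2(ii), it is bounded by a polynomial in $\|y\|$, uniformly in $\Pi_J$.

The frequencies of the three periodic functions have coordinates in $\mathbb L$, and a unit cube contains at most $A^n$ of them. Integration by parts therefore shows that each such function $p$ satisfies, for every fixed $a$,

$$\sum_\omega(1+\|\omega\|)^a|p_\omega|\le A^{C(a)}. \tag{15}$$

I use the norm $\|\cdot\|_{\mathcal A}$ for these Fourier series as well.

**Step 3: a conservative estimate for $\widetilde g$.** In this step $F\in\mathcal F$ is arbitrary. Let $\vartheta_t=\int\tau\,dF_t$. Since $|\vartheta_t-\widetilde g_t|\le2A$, Jensen's inequality and (14) give

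$$(\widetilde g_t-\theta_t)^2-(\widetilde g_t-\vartheta_t)^2\le\int\big[(y-\tau)^2+4A|y-\tau|\big]dF_t\le40\int(y^2-\zeta)\,dF_t. \tag{16}$$

In the expansion of $E_F(\widetilde g_t-\vartheta_t)^2$, the two squares have the unbiased estimate $\widetilde g_t^2+\tau(y_{1t})\tau(y_{2t})$. The cross term is

$$-2\vartheta_tE_F\widetilde g_t=\sum_{u,\omega}b_{u,\omega}\,x_1x_2Z,$$

where $b_{u,\omega}$ is $-2$ times the product of the Fourier coefficients of $\tau$ at $u$ and of $\widetilde g_t$ at $\omega$. The other factors are

$$x_1=\phi_F(u)\phi_F(\omega_{1t}),\qquad x_2=\phi_F(\omega_{2t})\phi_F(\omega_{3t}),$$

and $Z$, the product of the characteristic functions of the remaining $n-3$ observations. In particular $|Z|\le1$.

This product would need one more observation than cell $t$ contains. Let $D_1=D_{u,\omega_{1t}}(F)$ and $D_2=D_{\omega_{2t},\omega_{3t}}(F)$. Each $a_l=x_l-D_l$ is the expectation of a trigonometric polynomial in a single observation, and

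$$x_1x_2=(a_1x_2+x_1a_2-a_1a_2)+D_1D_2.$$

It follows that

$$-2\vartheta_tE_F\widetilde g_t\le\sum_{u,\omega}\Big\{\operatorname{Re}\big[b_{u,\omega}(a_1x_2+x_1a_2-a_1a_2)Z\big]+\tfrac12|b_{u,\omega}|\big(|D_1|^2+|D_2|^2\big)\Big\}. \tag{17}$$

Each of $a_1x_2$, $x_1a_2$ and $a_1a_2$ needs at most three observations from cell $t$, and $Z$ leaves three unused. Each $|D_l|^2$ needs four. Thus every summand in (17) is the expectation of a real trigonometric polynomial in $Y$. By (13), this polynomial has norm at most

$$CA^2|b_{u,\omega}|(1+|u|+\|\omega\|)^C.$$

By (15), these norms sum to at most $A^C$.

Let $\widetilde h$ be the sum over $t$ of these polynomials and of the estimates of the two squares, plus $40\sum_{i,t}(y_{it}^2-\zeta(y_{it}))$. By (16) and (17), the pair $(\widetilde g,\widetilde h)$ is conservative. It has the form $\widetilde h=\widetilde h_0+40\|y\|^2$, with $\|\widetilde h_0\|_{\mathcal A}\le A^C$.

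**Step 4: the bias is small for regular types.** For regular $F$, (13) shows that the slack in (17) is at most $A^C/J^2$.

The errors have moments of all orders, and $A\ge J^\epsilon$. Hence $E_F[(1+Y_{it}^2)1\{|Y_{it}|>A/4\}]\le1/J$. By (14), $|\vartheta_t-\theta_t|$ and $E_F[Y_{it}^2-\zeta(Y_{it})]$ are then at most $C/J$. The rules $\widetilde g$ and $m_{\Pi_J}$ are bounded, and they differ with probability at most $C/J$. Averaging over the units gives

$$E_{\Pi_J}\widetilde h\le R^O(\Pi_J)+A^C/J.$$

Finally, delete all frequencies outside $\Omega_J$ from $\widetilde g$ and $\widetilde h_0$, and call the resulting rule $g$. The deleted frequencies have norm greater than $J$. Each function therefore changes by at most $A^C/J$ uniformly, which is at most one if $\epsilon$ is small. Adding $CA^CJ^{-1}(1+\|y\|^2)$ to the truncated $\widetilde h$ restores (5). Call the result $h$.

The quantities $\|g_t\|_{\mathcal A}^2$ and $\|h_0\|_{\mathcal A}+|c|$ are at most $A^C$, and $E_{\Pi_J}h\le R^O(\Pi_J)+A^C/J$. Since $C$ does not depend on $\epsilon$, we can choose $\epsilon$ so that $A^C\le J^\gamma$ for large $J$. Then $(g,h)\in\mathcal V_J$ and (12) holds. □
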